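\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{mcdiar}{McDiarmid's Inequality}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ropt}{{\sf R}^o}
\newcommand{\Nm}{N_{\sf max}}
\newcommand{\tb}[1]{\widetilde{\bm{#1}}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Consistency of\\ Social Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In social machine learning (SML), agents train classifiers on their own data and then cooperate over a graph to label a stream of observations. Bordignon, Vlaski, Matta and Sayed proved an exponential bound on the probability that training fails to produce a consistent network. This work gives a short proof of their theorem. We replace the logistic loss by its tangent at the origin, and we do so on the training set, so that only quantities that are linear in the classifiers need to generalize. Consistency then reduces to one tail bound for one random variable. The argument needs no uniform convergence of the risk, no contraction principle, no union bound and no parameter optimization. It also yields a larger error exponent under a weaker condition on the complexity of the classifiers.
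\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ocial} learning lets the agents of a network identify a common state of nature by combining private observations with the opinions of their neighbors~\cite{nedic,lalitha}. The classical strategies require each agent to know its likelihoods. The Social Machine Learning (SML) strategy of Bordignon, Vlaski, Matta and Sayed~\cite{sml} uses trained classifiers in their place. The main theorem of that work bounds the probability that training leads to correct decisions in the long run, in terms of the training-set sizes, the best attainable risk and the Rademacher complexity of the classifiers.

The proof in~\cite{sml}, an early form of which was sketched in~\cite{icassp}, shows that the trained models have small \emph{expected} risk and infers that they separate the two classes on average. This calls for a uniform law of large numbers for a nonlinear loss, obtained through the contraction principle~\cite{lt}. A second uniform law controls the decision threshold. The two failure probabilities are added, and a free parameter is tuned to balance them. Hu, Bordignon, Kayaalp and Sayed~\cite{hu23} adapted these techniques to general convex losses and to a prescribed decision margin, and Hu, Kayaalp and Sayed~\cite{hu26} extended the resulting bound to inexact training. The SML strategy is also treated in the monograph~\cite{book}.

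In this work we observe that the expected risk of the trained models is not needed. A small \emph{empirical} risk already forces a positive empirical correlation between outputs and labels. This correlation is linear in the models, so plain symmetrization shows that it generalizes. Moreover, the minimum empirical risk is on average no larger than the target risk, whatever the complexity of the models. We combine these facts in a single random variable and apply McDiarmid's inequality once. The result is the theorem of~\cite{sml}, under the same assumptions and with better constants.

The individual tools are known. Symmetrization followed by bounded differences is the classical route to Rademacher bounds~\cite{kolt,bm}. The tangent of a convex loss at the origin is familiar from the theory of classification calibration~\cite{bjm}, and the downward bias of a sample minimum is standard in stochastic programming~\cite{mmw}. From~\cite{sml} we retain the use of convexity to pass from risk to class separation, the grouping of samples by their index, and the reading of consistency as separation exceeding threshold error (see also~\cite[Prop.~1]{hu26}). Our contribution is to use convexity before generalization and to concentrate all terms together. The only result invoked without proof in establishing the theorem is McDiarmid's inequality, on which~\cite{sml} also relies. Appendix~\ref{ap:compare} compares the two arguments.

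\emph{Notation:} Random quantities are set in bold, and a tilde marks those that come from training. Suprema, infima and minimizers over function classes are assumed to be measurable, as is customary.

\section{Background}
\subsection{Inference Problem}
There are $K$ agents and an unknown state $\gamma_0\in\{-1,+1\}$. At times $i=1,2,\dots$, agent $k$ receives features $\bm{h}_{k,i}\in\mathcal{H}_k$, drawn independently over time from an unknown likelihood $L_k(\cdot|\gamma_0)$. The agents communicate through a primitive left-stochastic matrix $A=[a_{\ell k}]$. Its Perron eigenvector $\pi$ has positive entries that sum to one.

\subsection{Social Learning}
Given bounded statistics $c_k:\mathcal{H}_k\to\mathbb{R}$, agent $k$ decides according to the sign of
\begin{equation}
\bm{\lambda}_{k,i}=\sum_{\ell=1}^K a_{\ell k}\big(\bm{\lambda}_{\ell,i-1}+c_\ell(\bm{h}_{\ell,i})\big).\label{eq:rec}
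\end{equation}
The ratio $\bm{\lambda}_{k,i}/i$ converges almost surely to $\sum_\ell\pi_\ell\E_{L_\ell(\gamma_0)}c_\ell$, so all agents eventually decide correctly when this limit has the sign of $\gamma_0$~\cite{lalitha,sml}. This fact motivates the definition of consistency below and plays no role in our proofs.

\section{Social Machine Learning}\label{sec:sml}
We recall the model of~\cite{sml}.

\subsection{Training Phase}
Agent $k$ holds $N_k\geq1$ examples $(\tb{h}_{k,n},\tb{\gamma}_{k,n})$. Each label is uniform on $\{-1,+1\}$, and a feature with label $\gamma$ has law $L_k(\cdot|\gamma)$. Let
\begin{equation}
\Nm\triangleq\max_kN_k,\quad \alpha_k\triangleq\frac{\Nm}{N_k},\quad \alpha\triangleq\sum_{k=1}^K\pi_k\alpha_k.
\end{equation}
The examples that share an index $n$ form the $n$-th \emph{block}. The $\Nm$ blocks are independent, while the dependence across agents within a block is arbitrary.

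Agent $k$ selects a model from a class $\F_k$ of functions satisfying\footnote{The two-sided bound is the standing assumption of~\cite[Sec.~III-B]{sml} and is used in the proof there, although the statement of the theorem omits the absolute value.}
\begin{equation}
|f_k(h)|\leq\beta,\qquad f_k\in\F_k,\ h\in\mathcal{H}_k,\label{eq:bounded}
\end{equation}
for some $\beta>0$. Write $f=(f_1,\dots,f_K)$ for an element of $\F\triangleq\F_1\times\dots\times\F_K$. With the logistic loss $\phi(x)\triangleq\log(1+e^{-x})$, the network empirical risk is
\begin{equation}
\tb{R}(f)\triangleq\sum_{k=1}^K\frac{\pi_k}{N_k}\sum_{n=1}^{N_k}\phi\big(\tb{\gamma}_{k,n}f_k(\tb{h}_{k,n})\big).\label{eq:risk}
\end{equation}
Each agent minimizes its own term in \eqref{eq:risk}. Since $\F$ is a product, the collection $\tb{f}$ of trained models minimizes $\tb{R}$ over $\F$. For the same reason, the \emph{target risk}
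\begin{equation}
\ropt\triangleq\inf_{f\in\F}\E\,\tb{R}(f)\label{eq:target}
\end{equation}
equals the $\pi$-weighted average of the agents' optimal risks.

\subsection{Prediction Phase}
The agents run \eqref{eq:rec} with their trained models, each centered by its mean over the training set. Define
\begin{align}
\tb{\mu}(f)&\triangleq\sum_{k=1}^K\frac{\pi_k}{N_k}\sum_{n=1}^{N_k}f_k(\tb{h}_{k,n}),\label{eq:mean}\\
\mu^{\pm}(f)&\triangleq\sum_{k=1}^K\pi_k\,\E_{L_k(\pm1)}f_k(\bm{h}_{k,i}).
\end{align}
Under $\gamma_0=\pm1$, the limit of $\bm{\lambda}_{k,i}/i$ is $\mu^\pm(\tb{f})-\tb{\mu}(\tb{f})$. It has the correct sign under both hypotheses exactly when the \emph{margin}
\begin{equation}
\bm{\Delta}\triangleq\min\big\{\mu^+(\tb{f})-\tb{\mu}(\tb{f}),\ \tb{\mu}(\tb{f})-\mu^-(\tb{f})\big\}
\end{equation}
is positive. The \emph{probability of consistent learning} of~\cite{sml} is therefore
\begin{equation}
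\boxed{P_c\triangleq\P(\bm{\Delta}>0)}
\end{equation}

\section{Consistency of Social Machine Learning}
Let $\bm{r}_1,\bm{r}_2,\dots$ be independent uniform signs, independent of the data. The individual and network Rademacher complexities are
\begin{equation}
\rho_k\triangleq\E\sup_{f_k\in\F_k}\bigg|\frac{1}{N_k}\sum_{n=1}^{N_k}\bm{r}_nf_k(\tb{h}_{k,n})\bigg|,\quad
\rho\triangleq\sum_{k=1}^K\pi_k\rho_k.
\end{equation}
For $\ropt<\log2$, the exponent function of~\cite{sml} is
\begin{equation}
\mathscr{E}(\ropt)\triangleq\tfrac14\log y,\qquad e^{\ropt}y^3-y-1=0,\label{eq:E}
\end{equation}
where $y>1$ is the unique real root of the cubic.

\subsection{Learning Consistency}
The second assertion of the next theorem is~\cite[Thm.~1]{sml}. The first is the stronger bound that our argument produces directly.

\begin{theorem}[\textbf{SML Consistency}]\label{th:main}
In the setting of Sec.~\ref{sec:sml}, if $\ropt+2\rho<\log2$, then
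\begin{equation}
P_c\geq1-\exp\left\{-\frac{2\Nm}{9\alpha^2\beta^2}\big(\log2-\ropt-2\rho\big)^2\right\}.\label{eq:new}
\end{equation}
In particular, if $\ropt<\log2$ and $\rho<\mathscr{E}(\ropt)$, then
\begin{equation}
P_c\geq1-2\exp\left\{-\frac{8\Nm}{\alpha^2\beta^2}\big(\mathscr{E}(\ropt)-\rho\big)^2\right\}.\label{eq:old}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

The difference $\log2-\ropt$ is the advantage of the best models over random guessing. Bound \eqref{eq:new} applies as soon as $\rho$ is below one half of this advantage, whereas $\mathscr{E}(\ropt)$ is below one eighth of it. Where both bounds apply, the proof shows that the exponent in \eqref{eq:new} is at least $16/9$ times the one in \eqref{eq:old}.

Alongside the exact definition \eqref{eq:E}, the statement in~\cite{sml} quotes the approximation $0.2812\,(1-\ropt/\log2)$. This expression approximates $4\mathscr{E}(\ropt)$ rather than $\mathscr{E}(\ropt)$, since $\mathscr{E}(0)\approx0.0703$. The theorem proved in~\cite{sml} is the one with the exact definition. Appendix~\ref{ap:example} shows that \eqref{eq:old} would be false with the quoted expression in its place.

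\subsection{Sample Complexity}
Inverting \eqref{eq:new} gives a sufficient amount of training data.

\begin{theorem}[\textbf{SML Sample Complexity}]\label{th:sample}
Let $\ropt<\log2$ and $\rho_k\leq C_k/\sqrt{N_k}$ for all $k$, and set ${\sf C}\triangleq\sum_k\pi_kC_k\sqrt{\alpha_k}$. For $0<\varepsilon<1$, we have $P_c\geq1-\varepsilon$ whenever
\begin{equation}
\sqrt{\Nm}\geq\frac{2{\sf C}+3\alpha\beta\sqrt{\frac12\log(1/\varepsilon)}}{\log2-\ropt}.\label{eq:sample}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:further}.
\end{IEEEproof}
The same appendix checks that this result contains~\cite[Thm.~2]{sml}.

\subsection{General Losses and Inexact Training}
The proof also accommodates the agent-dependent bounds discussed in~\cite{sml} and the settings of~\cite{hu23,hu26}.

\begin{proposition}[\textbf{Margin Guarantee}]\label{pr:general}
Let $\phi:\mathbb{R}\to\mathbb{R}$ be any convex loss with $\phi'(0)=-s<0$. Suppose that $|f_k|\leq\beta_k$ on $\F_k$, with $\beta_k>0$, and that the values of $\phi$ on $[-\beta_k,\beta_k]$ lie in an interval of length $\omega_k$. Let $\tb{f}\in\F$ satisfy $\tb{R}(\tb{f})\leq\inf_f\tb{R}(f)+\eta$ for a constant $\eta\geq0$. If $\delta\geq0$ and
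\begin{equation}
t\triangleq\phi(0)-\ropt-\eta-s(\delta+4\rho)>0,
\end{equation}
then, with $B\triangleq\sum_k\pi_k\alpha_k(\omega_k+4s\beta_k)$,
\begin{equation}
\P(\bm{\Delta}>\delta)\geq1-\exp\{-2\Nm t^2/B^2\}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{ap:further}.
\end{IEEEproof}
For the logistic loss, $s=1/2$ and $\omega_k=\beta_k$. Hence Theorem~\ref{th:main} remains valid with $\sum_k\pi_k\alpha_k\beta_k$ in place of $\alpha\beta$.

\section{Concluding Remarks}
Consistency of SML is a statement about means of the trained models, and it can be proved by controlling the generalization of means alone. The loss enters only through its tangent at the origin and its range. The graph enters only through the weights $\pi_k/N_k$. We make no claim that the constants in \eqref{eq:new} are optimal.

\appendices

\section{Comparison with the Proof in~\cite{sml}}\label{ap:compare}
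Both proofs use convexity, symmetrization and McDiarmid's inequality. The following parts of the proof in~\cite{sml} are no longer needed.
\begin{itemize}
\item \emph{Uniform convergence of the risk} (Theorem~3 and Lemma~3 there), together with the contraction principle behind it. Our two uniform deviations are both linear in $f$, and one symmetrization covers both.
\item \emph{The excess-risk bound} (Lemma~2 there). We only use that the mean of an infimum is at most the infimum of the means.
\item \emph{The splitting of the failure event} at a free level $d$ (Lemma~1 there), followed by two concentration bounds and a union bound. We have one event and one concentration bound.
\item \emph{The optimization over $d$}, which is the source of the cubic in \eqref{eq:E}. The cubic appears here only when \eqref{eq:new} is weakened to \eqref{eq:old}, and it is never solved.
\end{itemize}

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
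We define a random variable $\bm{Z}$, show that $\bm{Z}<\log2$ implies consistency, bound its mean, and concentrate it. The two standard inequalities used are stated in Appendix~\ref{ap:aux}.

Introduce the empirical correlation between outputs and labels,
\begin{equation}
\tb{m}(f)\triangleq\sum_{k=1}^K\frac{\pi_k}{N_k}\sum_{n=1}^{N_k}\tb{\gamma}_{k,n}f_k(\tb{h}_{k,n}).\label{eq:corr}
\end{equation}
For fixed $f$, let $\mu(f)\triangleq\E\,\tb{\mu}(f)$ and $m(f)\triangleq\E\,\tb{m}(f)$. Since the labels are uniform, $\mu^\pm(f)=\mu(f)\pm m(f)$. Set
\begin{equation}
\bm{U}\triangleq\sup_{f\in\F}|\tb{\mu}(f)-\mu(f)|,\quad
\bm{V}\triangleq\sup_{f\in\F}|\tb{m}(f)-m(f)|,
\end{equation}
and
\begin{equation}
\boxed{\bm{Z}\triangleq\inf_{f\in\F}\tb{R}(f)+\frac{\bm{U}+\bm{V}}{2}}
\end{equation}

\paragraph{Margin}
By convexity, $\phi(x)\geq\log2-x/2$. The weights in \eqref{eq:risk} sum to one, so $\tb{m}(f)\geq2(\log2-\tb{R}(f))$ for every $f$. Since $\tb{f}$ minimizes $\tb{R}$,
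\begin{align}
\bm{\Delta}&=m(\tb{f})-\big|\tb{\mu}(\tb{f})-\mu(\tb{f})\big|\nonumber\\
&\geq\tb{m}(\tb{f})-\bm{V}-\bm{U}\ \geq\ 2(\log2-\bm{Z}).\label{eq:margin}
\end{align}

\paragraph{Mean}
By \eqref{eq:target}, $\E\inf_f\tb{R}(f)\leq\ropt$. The triangle inequality over the agents and symmetrization \eqref{eq:sym} at each agent give $\E\,\bm{U}\leq2\sum_k\pi_k\rho_k=2\rho$. The same steps give $\E\,\bm{V}\leq2\rho$ because, for each $k$ and conditionally on the data, the products $\bm{r}_n\tb{\gamma}_{k,n}$ are again independent uniform signs. Thus
\begin{equation}
\E\,\bm{Z}\leq\ropt+2\rho.\label{eq:EZ}
\end{equation}

\paragraph{Concentration}
The examples in one block have total weight at most $\sum_k\pi_k/N_k=\alpha/\Nm$. By \eqref{eq:bounded}, the terms averaged in $\tb{\mu}(f)$ and $\tb{m}(f)$ lie in $[-\beta,\beta]$, and those averaged in $\tb{R}(f)$ lie in an interval of length $\phi(-\beta)-\phi(\beta)=\beta$. Replacing one block therefore changes each of $\tb{R}(f)$, $\tb{\mu}(f)/2$ and $\tb{m}(f)/2$ by at most $\alpha\beta/\Nm$. This bound is uniform in $f$, so it also holds for $\inf_f\tb{R}(f)$, $\bm{U}/2$ and $\bm{V}/2$. Hence $\bm{Z}$ changes by at most $3\alpha\beta/\Nm$. With $t\triangleq\log2-\ropt-2\rho>0$,
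\begin{align}
1-P_c&\stackrel{\text{(a)}}{\leq}\P(\bm{Z}\geq\log2)\stackrel{\text{(b)}}{\leq}\P(\bm{Z}-\E\,\bm{Z}\geq t)\nonumber\\
&\stackrel{\text{(c)}}{\leq}\exp\left\{-\frac{2\Nm t^2}{9\alpha^2\beta^2}\right\},
\end{align}
where (a) uses \eqref{eq:margin}, (b) uses \eqref{eq:EZ}, and (c) is McDiarmid's inequality \eqref{eq:mcd} for the $\Nm$ blocks. This proves \eqref{eq:new}.

\paragraph{Derivation of \eqref{eq:old}}
Write $\mathscr{E}=\mathscr{E}(\ropt)$ and assume $\rho<\mathscr{E}$. Dividing the cubic in \eqref{eq:E} by $y>1$ gives $e^{\ropt+8\mathscr{E}}=1+1/y<2$, that is,
\begin{equation}
8\mathscr{E}<\log2-\ropt.\label{eq:eight}
\end{equation}
Hence $t>8(\mathscr{E}-\rho)>0$. So \eqref{eq:new} applies, and $\frac29t^2>\frac{16}{9}\cdot8(\mathscr{E}-\rho)^2$ yields \eqref{eq:old}.\hfill$\blacksquare$

\section{Proofs of Theorem~\ref{th:sample} and Proposition~\ref{pr:general}}\label{ap:further}
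\begin{IEEEproof}[Proof of Theorem~\ref{th:sample}]
The assumption gives $\rho\leq{\sf C}/\sqrt{\Nm}$. By \eqref{eq:sample},
\begin{equation}
\sqrt{\Nm}\,(\log2-\ropt-2\rho)\geq3\alpha\beta\sqrt{\tfrac12\log(1/\varepsilon)}>0,
\end{equation}
and \eqref{eq:new} gives $P_c\geq1-\varepsilon$.
\end{IEEEproof}

The condition of~\cite[Thm.~2]{sml} can be written as
\begin{equation}
\sqrt{\Nm}>\frac{8{\sf C}+4\alpha\beta\sqrt{\frac12\log(2/\varepsilon)}}{8\mathscr{E}(\ropt)},
\end{equation}
which implies \eqref{eq:sample} in view of \eqref{eq:eight}.

\begin{IEEEproof}[Proof of Proposition~\ref{pr:general}]
Take $\bm{Z}\triangleq\inf_f\tb{R}(f)+s(\bm{U}+\bm{V})$ in Appendix~\ref{ap:main}. The tangent inequality $\phi(x)\geq\phi(0)-sx$ turns \eqref{eq:margin} into $s\bm{\Delta}\geq\phi(0)-\eta-\bm{Z}$, and \eqref{eq:EZ} becomes $\E\,\bm{Z}\leq\ropt+4s\rho$. Thus $\bm{\Delta}\leq\delta$ implies $\bm{Z}-\E\,\bm{Z}\geq t$. Replacing one block changes $\bm{Z}$ by at most $\sum_k\pi_k(\omega_k+4s\beta_k)/N_k=B/\Nm$, and \eqref{eq:mcd} gives the claim.
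\end{IEEEproof}

\section{The Numerical Approximation of the Exponent}\label{ap:example}
This appendix is independent of the proofs above. It shows that $\mathscr{E}(\ropt)$ cannot be replaced by $0.2812\,(1-\ropt/\log2)$ in \eqref{eq:old}.

Take one agent with $N$ examples. Let $(h,\gamma)$ equal $(1,1)$, $(1,-1)$ and $(-1,-1)$ with probabilities $1/2$, $1/8$ and $3/8$. Let $\beta=1/5$, and let the class consist of $h\mapsto\beta h$ and the constant $-\beta$, so that $\rho\leq2\beta/\sqrt N$. Since $\phi''\leq1/4$, we have $\phi(x)\leq\log2-x/2+x^2/8$. Evaluating the risk of the first model gives
\begin{equation}
\log2-\ropt\geq3\beta/8-\beta^2/8=0.35\,\beta.
\end{equation}
As $8\,(0.2812\cdot0.35/\log2)^2>0.16$, the modified bound would imply $1-P_c\leq e^{-0.16N}$ for all large $N$.

On the other hand, training selects the constant model, for which $\bm{\Delta}=0$, whenever $(1,-1)$ occurs more often than $(1,1)$. By Cram\'er's theorem~\cite{dz}, the $N$-th root of the probability of this event converges to
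\begin{equation}
\min_{u\geq0}\left(\tfrac18e^{u}+\tfrac12e^{-u}+\tfrac38\right)=\tfrac78>e^{-0.14},
\end{equation}
which is a contradiction.

\section{Auxiliary Results}\label{ap:aux}
The first result is quoted from~\cite{mcd}.

\begin{mcdiar}
Let $\bm{Z}$ be a real function of $N$ independent random variables, whose value changes by at most $c>0$ when any one argument is replaced. Then, for $t>0$,
\begin{equation}
\P(\bm{Z}-\E\,\bm{Z}\geq t)\leq\exp\{-2t^2/(Nc^2)\}.\label{eq:mcd}
\end{equation}
\end{mcdiar}

The second is also classical~\cite{lt,bm}, and we include its usual proof.

\begin{lemma}[\textbf{Symmetrization}]
For independent $\bm{z}_1,\dots,\bm{z}_N$ and a uniformly bounded class of real functions $g$,
\begin{equation}
\E\sup_g\bigg|\sum_{n=1}^N\big(g(\bm{z}_n)-\E g(\bm{z}_n)\big)\bigg|\leq2\,\E\sup_g\bigg|\sum_{n=1}^N\bm{r}_ng(\bm{z}_n)\bigg|.\label{eq:sym}
\end{equation}
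\end{lemma}
\begin{IEEEproof}
Let $(\bm{z}'_n)$ be an independent copy of $(\bm{z}_n)$. By Jensen's inequality, the left side is at most $\E\sup_g|\sum_n(g(\bm{z}_n)-g(\bm{z}'_n))|$. Swapping $\bm{z}_n$ and $\bm{z}'_n$ preserves the joint law, so multiplying the $n$-th difference by $\bm{r}_n$ leaves this expectation unchanged. The triangle inequality then gives \eqref{eq:sym}.
\end{IEEEproof}

\end{document}
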